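# Finite-Difference BFGS: Superlinear Convergence without a Symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the BFGS method when the vector field it receives is not a gradient. This happens in zeroth-order optimization, because forward differences generally have a nonsymmetric Jacobian, to which the symmetric BFGS matrices cannot converge. For unit steps and Jacobians with positive-definite symmetric part, we show that the worst-case asymptotic convergence factor is exactly $2\kappa/\sqrt{1+\kappa^2}$, where $\kappa$ is the relative size of the skew part. Our main result is that linear convergence is exceptional. On every such linear system, however large its skew part, BFGS converges R-superlinearly from almost every initial point and matrix. The proofs use a determinant that the update never increases and an invariant measure for the BFGS map.

## 1 Introduction

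We study the unit-step BFGS iteration for a map $G:\mathbb R^d\to\mathbb R^d$, $d\ge2$:

$$
x_{k+1}=x_k-H_kg_k,\qquad 
H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{1}
$$

Here $g_k=G(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $H_0\succ0$. The motivating example is

$$G(x)=\nabla^{\rm FD}F(x)=\Big[\frac{F(x+\nu e_j)-F(x)}{\nu}\Big]_{j=1}^d .$$

Bollapragada and Wild [2] build a stochastic quasi-Newton method around this map and prove convergence to a neighborhood of a minimizer. Their sampling tests measure error against $\nabla^{\rm FD}F$, and their curvature pairs are differences of it on a common sample. Without sampling error, such a method is therefore trying to solve $\nabla^{\rm FD}F(x)=0$. This system has the right smoothness for BFGS, but its Jacobian is not symmetric. For $F\in C^3$,

$$\partial_iG_j-\partial_jG_i=\tfrac\nu2\,(\partial_i\partial_j^2F-\partial_j\partial_i^2F)+o(\nu).$$

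We ask whether the superlinear convergence of BFGS survives this loss of symmetry.

In the worst case it does not. Every nonsymmetric linear system with positive-definite symmetric part has runs that spiral at a fixed linear rate. We determine the worst possible rate exactly (Theorem 9). In particular, BFGS solves such a system from every start if and only if the asymmetry $\kappa$ defined below is less than $1/\sqrt3$. We also show that a run can fail to be superlinear only if its consecutive steps are almost always nearly conjugate (Theorem 8). Both theorems cover nonlinear maps, including $\nabla^{\rm FD}F$.

Typically, however, superlinear convergence does survive. For every linear system with positive-definite symmetric part, almost every run converges R-superlinearly (Theorem 14). We prove this last statement only for affine $G$.

The rest of this section reviews related work and fixes notation. Section 2 examines one step of the iteration. Sections 3 and 4 analyze every run and almost every run, respectively, and Section 5 lists what remains open.

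### 1.1 Literature Review

Superlinear convergence of BFGS goes back to Broyden, Dennis, and Moré [4], and Byrd and Nocedal [5] introduced the trace–determinant potential that we use. Explicit rates appear in [9, 12], and recent limitations on the order of convergence in [10, 14]. All of these works assume a symmetric Jacobian at the solution.

Analyses with inexact data [1, 2, 6, 13] treat the error as a bounded perturbation. They guarantee progress until a neighborhood of the solution is reached, and they do not describe the iteration inside it.

Nonsymmetric systems are usually solved with nonsymmetric updates. Gay [8] showed that Broyden's rank-one method terminates on linear systems, and O'Leary [11] explained this through nested subspaces. Section 3 is an approximate version of that idea for a rank-two update. We know of no earlier superlinear convergence theorem for (1) with a nonsymmetric Jacobian.

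The coordinates in Section 4.1 adapt the tridiagonal reduction of Dumitriu and Edelman [7]. Section 4.3 uses a standard cone argument, in the spirit of the volume lemma of Bowen and Ruelle [3].

### 1.2 Notation and Finite-Difference Preliminaries

**Assumption 1.** $G(x_*)=0$, the Jacobian of $G$ is Lipschitz continuous near $x_*$, and $J=G'(x_*)$ has positive-definite symmetric part $J_s$.

We define
$$\kappa=\|J_s^{-1/2}(J-J_s)J_s^{-1/2}\|,\qquad \gamma_*=\frac{2\kappa}{\sqrt{1+\kappa^2}}.$$
Iteration (1) is invariant under the substitution $x=x_*+J_s^{-1/2}\tilde x$, $\tilde G=J_s^{-1/2}G$. In all proofs we therefore take $x_*=0$ and $J=I+K$, with $K^T=-K$ and $\|K\|=\kappa$.

Suppose that $F$ is $\mu$-strongly convex with an $L_H$-Lipschitz Hessian. Row $j$ of the Jacobian of $\nabla^{\rm FD}F$ is $\int_0^1e_j^T\nabla^2F(x+t\nu e_j)\,dt$. This Jacobian is thus Lipschitz and within $L_H\nu\sqrt d/2$ of $\nabla^2F(x)$. If $L_H\nu\sqrt d\le\mu$, then $\nabla^{\rm FD}F$ is strongly monotone and has a unique zero $x_\nu$, where Assumption 1 holds with
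$$\kappa\le L_H\nu\sqrt d/\mu. \tag{2}$$
The same applies to a fixed sample average under common random numbers. Conversely, every map $(I+K)x$ with small $K$ is locally the forward-difference gradient of a strongly convex function (Appendix A.3).

**Assumption 2.** Either $G$ is affine, or $s_k^Ty_k>0$ for all $k$ and $x_k\to x_*$ at least R-linearly.

For small $\kappa$ this assumption holds locally. The proof is in Appendix A.1.

**Lemma 1.** *There is an absolute constant $\kappa_0\in(0,1)$ with the following property. If Assumption 1 holds with $\kappa\le\kappa_0$, then for every $H_0\succ0$, Assumption 2 holds for all $x_0$ sufficiently close to $x_*$.*

Both assumptions are in force from now on. A run is *R-superlinear* if $\|x_k-x_*\|^{1/k}\to0$. This includes terminating runs, so we consider only nonterminating ones. After discarding finitely many iterations, we have for some $a>0$ that
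$$\|y_k-Js_k\|\le\eta_k\|s_k\|,\qquad \eta_k\le\tfrac12e^{-ak},$$
with $\eta_k=0$ in the affine case.

We write $B_k=H_k^{-1}$ and $\|w\|_B^2=w^TBw$. The positive constants $c$ and $C$ may change from line to line and never depend on the iteration index.

## 2 The Unit-Step Iteration

### 2.1 One-Step Identities

Let $\sigma_k=(s_k^Ty_k)^{1/2}$, $u_k=s_k/\sigma_k$, and $\bar y_k=y_k/\sigma_k$. These vectors are bounded. In the affine case $\|u_k\|=1$ and $\bar y_k=Ju_k$. Define

$$q_k=u_k^TB_ku_k=\frac{\det H_{k+1}}{\det H_k},\qquad r_k=\frac{\sigma_{k+1}}{\sigma_k},\qquad \rho_k=r_k\sqrt{q_{k+1}},$$

$$m_k=u_k-H_k\bar y_k,\qquad \alpha_k=\bar y_k^Tm_k,\qquad b_k=m_k-\alpha_ku_k,$$

$$\gamma_k=u_{k-1}^T\bar y_k,\qquad p_k=u_k^T\bar y_{k-1},\qquad \tau_k=q_k\gamma_k-p_k,\qquad \chi_k=\tau_k/\rho_k .$$

Let $\phi_k$ be the angle between $s_{k-1}$ and $s_k$ in the inner product of $B_k$, so that $\cos\phi_k=p_k/\sqrt{q_k}$. The two steps are *conjugate* if $\cos\phi_k=0$.

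**Lemma 2.** *For $k\ge1$,*

$$H_{k+1}-H_k=b_ku_k^T+u_kb_k^T+\alpha_ku_ku_k^T,\qquad r_ku_{k+1}=q_kb_k+(q_k-1)u_k, \tag{3}$$

$$\rho_k\cos\phi_{k+1}=q_k-1,\qquad \rho_k^2\sin^2\phi_{k+1}=q_k^2(1-\alpha_k)-q_k, \tag{4}$$

$$u_{k-1}-H_{k+1}\bar y_{k-1}=(\tau_ku_k-p_kr_ku_{k+1})/q_k. \tag{5}$$

*Identities (3) and (4) also hold for $k=0$. The vector $n_k=u_{k-1}-\gamma_ku_k$ satisfies*

$$\|n_k\|_{B_{k+1}}=\sin\phi_k,\qquad n_k^TB_{k+1}u_k=0,\qquad n_k^TB_{k+1}u_{k+1}=-\chi_k\sqrt{q_{k+1}}. \tag{6}$$

*Consequently, $|\chi_k|\le\sin\phi_k\sin\phi_{k+1}\le1$.*

*Proof.* Let $P=I-u_k\bar y_k^T$, so that $H_{k+1}=PH_kP^T+u_ku_k^T$. Substituting $H_k\bar y_k=u_k-m_k$ gives the first identity in (3). Since $g_{k+1}/\sigma_k=\bar y_k-B_ku_k$,

$$u_k^Tg_{k+1}/\sigma_k=1-q_k,\qquad P^Tg_{k+1}/\sigma_k=q_k\bar y_k-B_ku_k. \tag{7}$$

Inserting (7) into $s_{k+1}=-H_{k+1}g_{k+1}$ gives the second identity in (3), because $Pu_k=0$ and $PH_k\bar y_k=-b_k$. Multiplying that identity by $\bar y_k^T$ gives the first part of (4). Inserting (7) into $\rho_k^2=g_{k+1}^TH_{k+1}g_{k+1}/\sigma_k^2$ gives the second part.

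Next we use $B_{k+1}=B_k-B_ku_ku_k^TB_k/q_k+\bar y_k\bar y_k^T$ and $B_ku_{k-1}=\bar y_{k-1}$. They give
$$B_{k+1}u_{k-1}-\bar y_{k-1}=(\tau_k\bar y_k+p_kg_{k+1}/\sigma_k)/q_k,$$
and multiplication by $H_{k+1}$ yields (5).

The vector $n_k=Pu_{k-1}$ is orthogonal to $\bar y_k=B_{k+1}u_k$. The formula for $B_{k+1}$ then gives $\|n_k\|_{B_{k+1}}^2=1-p_k^2/q_k$, and (7) gives $n_k^Tg_{k+1}=\sigma_k\tau_k$. This proves (6). The last claim is the Cauchy–Schwarz inequality in the $B_{k+1}$-orthogonal complement of $u_k$. ∎

### 2.2 Conjugate Spirals

The extreme case $|\chi_k|=1$ is realized by the following runs.

**Lemma 3.** *Let $G(x)=Jx$. Let $u,v$ be unit vectors with $v^TJu=0$ and $\gamma=u^TJv>0$, and put $S=\operatorname{span}(u,v)$. Let*
$$H_0=uu^T+vv^T+E,\qquad E\succeq0,\qquad \ker E=JS,\qquad x_0=\gamma u-v.$$
*Then $H_0\succ0$ and $\|x_k\|=\gamma^k$ for all $k$. If $\kappa>0$, one can take $\gamma=\gamma_*$.*

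*Proof.* Since $w^TJw=\|w\|^2$, we have $JS\cap S^\perp=\{0\}$, so $H_0\succ0$. Also $H_0Ju=u$ and $H_0Jv=\gamma u+v$. Hence $s_0=v$, $q_0=1$, $m_0=-\gamma u$, and $\alpha_0=-\gamma^2$. With $v_+=\gamma v-u$, identity (3) gives
$$s_1=\gamma v_+,\qquad H_1=vv^T+v_+v_+^T+E.$$
Because $\gamma=2u^Tv$, the pair $(v,v_+)$ is a rotation of $(u,v)$ in $S$, and $\|x_0\|=1$. Rotations of $S$ preserve the form $w^TJw'$ on $S$. The configuration therefore repeats, scaled by $\gamma$.

For the last claim, take $\|Ku\|=\kappa$ and $v=(\kappa u-Ku/\kappa)/\sqrt{1+\kappa^2}$. ∎

We call these runs *conjugate spirals*. Conversely, a run with $|\chi_k|$ near $1$ locally resembles one.

**Lemma 4.** *Suppose that $1-|\chi_i|\le\delta^2$ for $i=k,k+1$, with $\delta$ sufficiently small. Then*
$$q_k-1,\qquad p_k,\qquad r_k-|\gamma_k|,\qquad \alpha_k+\gamma_k^2$$
*are all $O(\delta)$. If $G$ is affine, then also*
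$$u_{k+1}=\operatorname{sgn}(\chi_k)\,(\gamma_ku_k-u_{k-1})+O(\sqrt\delta). \tag{8}$$

*Proof.* Let $i\in\{k,k+1\}$. By Lemma 2, $\cos\phi_i$ and $\cos\phi_{i+1}$ are $O(\delta)$. By (4),
$$|\chi_i|\rho_i=|\tau_i|\le C(1+q_i)\le C(1+\delta\rho_i).$$
Thus $\rho_i=O(1)$, $q_i=1+O(\delta)$, $p_i=O(\delta)$, and $\rho_i=|\gamma_i|+O(\delta)$. The first claims follow from these estimates and (4).

By (6), the vector $w=u_{k+1}/\sqrt{q_{k+1}}+\operatorname{sgn}(\chi_k)n_k$ satisfies $\|w\|_{B_{k+1}}^2\le2\delta^2$. The squared $H_{k+1}$-norms of $Ju_{k+1}$ and $Ju_k$ are $1-\alpha_{k+1}$ and $1$. That of $Ju_{k-1}$ is at most $1+C\|H_{k+1}-H_k\|$. All three are bounded, by (3) and (4). Therefore
$$\|w\|^2=w^TJw\le\|w\|_{B_{k+1}}\|Jw\|_{H_{k+1}}=O(\delta).\qquad∎$$

### 2.3 Growth of the Quasi-Newton Matrices

The analysis in [2] bounds the matrices by using limited memory and skipping updates. For (1) we use the following substitute, proved in Appendix A.2.

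**Lemma 5.** *(a) For every $\epsilon>0$, we have $\|B_k\|,\|H_k\|\le\exp(k^\epsilon)$ for all large $k$.*

*(b) For every $A$ there is a $C$ such that $\|x_n\|\ge e^{-An}$ implies $\sum_{k<n}|\log r_k|\le Cn$.*

## 3 Analysis of Every Run

### 3.1 Volumes Spanned by Consecutive Steps

Put $\beta_k=r_k/q_k$. Summing (3) shows that, for $i\ge k$,

$$u_i-H_k\bar y_i\in\beta_iu_{i+1}+\operatorname{span}(u_k,\dots,u_i). \tag{9}$$

Define
$$U_k^j=u_k\wedge\dots\wedge u_{k+j-1},\qquad V_k^j=\|U_k^j\|,\qquad D_k^j=\beta_k\cdots\beta_{k+j-2}\,\frac{V_k^j}{V_{k-1}^j},$$
and let $N_k=I-H_{k+1}J+u_{k+1}\bar y_k^T$. Note that $V_k^{d+1}=0$.

**Lemma 6.** *Let $\theta\ge1$. Suppose that $\|B_i\|,\|H_i\|\le e^\theta$ and $\eta_i\le\eta$ for $|i-k|\le2d$. Then, for $2\le j\le d$ and whenever the denominators are nonzero,*

$$\beta_{k+1}\cdots\beta_{k+j-1}V_{k+1}^j\le e^{C\theta}(V_k^j+\eta), \tag{10}$$

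$$\Big|D_{k+1}^j-|\chi_k|\sqrt{q_{k+1}}\,D_k^j\Big|\le e^{C\theta}\,\frac{V_{k-1}^{j+1}+\eta}{V_{k-1}^jV_k^j}, \tag{11}$$

$$r_k\le e^{C\theta}(V_{k-1}^2+\eta). \tag{12}$$

*Proof.* Replacing $Ju_i$ by $\bar y_i$ changes $N_ku_i$ by at most $e^{C\theta}\eta$. After this replacement $N_ku_k=u_{k+1}$. Modulo $u_{k+1}$, the other vectors $N_ku_i$ are given by (5) and (9). Hence, up to errors of norm $e^{C\theta}\eta$,

$$
\begin{aligned}
(\wedge^jN_k)\,U_k^j&=\beta_{k+1}\cdots\beta_{k+j-1}\,U_{k+1}^j,\\
(\wedge^jN_k)\,U_{k-1}^j&=\chi_k\sqrt{q_{k+1}}\;\beta_k\cdots\beta_{k+j-2}\,U_k^j .
\end{aligned}\tag{13}
$$

The first line gives (10). The $j$-vectors $U_{k-1}^j$ and $U_k^j$ share the factor $U_k^{j-1}$, so the sine of the angle between them is

$$V_{k-1}^{j+1}V_k^{j-1}\big/\big(V_{k-1}^jV_k^j\big). \tag{14}$$

After normalization and a choice of sign, they differ by at most $\sqrt2$ times (14). Comparing the two lines of (13) now gives (11).

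Finally, $g_{k+1}/\sigma_k=(J-B_k)u_k+O(\eta)$ and $(J-B_k)u_{k-1}=O(\eta)$. The distance from $u_k$ to the line through $u_{k-1}$ is $O(V_{k-1}^2)$, which gives (12). ∎

For affine $G$ and $j=d$, the error in (11) vanishes. The determinant $|\det N_{k-1}|/\sqrt{\det H_{k+1}}$ is then multiplied by $|\chi_k|\le1$ at each step. Once it is small, the steps flatten into a hyperplane, and the argument can be repeated there. The next lemma carries out this descent in dimension.

Call an interval $[k_1,k_2]$ *$L$-heavy* if
$$\sum_{k=k_1}^{k_2}\sum_{i=k_1}^k\log(1/|\chi_i|)\ge L.$$

**Lemma 7.** *There is a constant $C_0$ with the following property. Let $I$ be an interval of $W$ indices, let $\bar I$ be its $3d$-neighborhood, and put $\ell=\sum_{k\in\bar I}|\log r_k|$. Suppose that $\|B_k\|,\|H_k\|\le e^\theta$ and $\eta_k\le e^{-L}$ on $\bar I$, where $\theta\ge1$ and $L\ge C_0(\theta W+\ell)$. Then $I$ contains fewer than $2d$ disjoint $L$-heavy intervals, and*

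$$\sum_{k\in I}(1-|\chi_k|)\le2d\,(\sqrt{2L}+1). \tag{15}$$

*Proof.* Let $\Gamma=e^{C_1(\theta W+\ell)}$. We take $C_1$ so large that $\Gamma$ exceeds $4W$ and every product of factors $e^{C\theta}$ and $\beta_i^{\pm1}$ that occurs below. Put $L_j=8^{j-d-1}L$, and choose $C_0$ so that $\Gamma^2\le e^{L_2}$.

Suppose that there are $2d$ disjoint heavy intervals. Taking every other one, we obtain nonadjacent heavy intervals $I_d<I_{d-1}<\dots<I_2$. We show by downward induction on $j$ that

$$V_k^j\le e^{-L_j}\qquad\text{for }\max I_j<k\le\max I+1. \tag{16}$$

Write $I_j=[k_1,k_2]$. For $k\in I_j$ we have $V_{k-1}^{j+1}\le e^{-8L_j}$, by induction or because $j=d$.

Assume that $V_k^j\ge e^{-2L_j}$ throughout $[k_1-1,k_2+1]$. For $k\in I_j$ we then have $D_{k+1}^j\ge e^{-2L_j}/\Gamma$. The right-hand side of (11) is at most $\Gamma e^{-4L_j}$, and hence at most $D_{k+1}^j/(2W)$. Moreover, $D_{k_1}^j\le e^{C\theta}$ by (10), and a product of consecutive $q_i$ is a ratio of two determinants. Thus
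$$D_{k+1}^j\le e^{C\theta}\prod_{i=k_1}^k|\chi_i|\qquad(k\in I_j).$$
Multiplying over $k\in I_j$ gives $V_{k_2+1}^j\le\Gamma e^{-L}<e^{-2L_j}$, a contradiction.

So $V_k^j<e^{-2L_j}$ for some $k\in[k_1-1,k_2+1]$. Iterating (10) bounds all later $V_k^j$ by $\Gamma^2e^{-2L_j}$, which proves (16). For $j=2$, inequalities (16) and (12) give $r_k\le\Gamma e^{-L_2}<e^{-\ell}$ for some $k\in\bar I$. This contradicts the definition of $\ell$.

If (15) fails, then $I$ contains $2d$ disjoint intervals on each of which the numbers $t_k=1-|\chi_k|\in[0,1]$ sum to at least $\sqrt{2L}$. Each of them is heavy, because $\log(1/|\chi_i|)\ge t_i$ and $\sum_kt_k\sum_{i\le k}t_i\ge\frac12(\sum_kt_k)^2$. ∎

### 3.2 Convergence Results

**Theorem 8 (Superlinear or Conjugate).** *Suppose that Assumptions 1 and 2 hold. For every $A$ there is a $C$ such that, for all $n$,*
$$\|x_n-x_*\|\ge e^{-An}\quad\Longrightarrow\quad\sum_{k\le n}(1-|\chi_k|)\le Cn^{5/6}.$$
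*In particular, the run is R-superlinear unless $\liminf_n\frac1n\sum_{k\le n}\cos^2\phi_k=0$.*

*Proof.* Let $n$ be large. Cover $[n^{5/6},n-3d-1]$ by $O(\sqrt n)$ disjoint intervals of length between $\sqrt n/2$ and $2\sqrt n$. Take $L=n^{2/3}$ and $\theta=n^{1/12}$, as Lemma 5(a) permits.

By Lemma 5(b), only $O(n^{1/3})$ of these intervals have $\ell>L/(2C_0)$, and together they contain $O(n^{5/6})$ indices. Lemma 7 applies to each remaining interval, which contributes $O(n^{1/3})$ to the sum. The last claim follows from $1-|\chi_k|\ge\frac12\cos^2\phi_k$. ∎

**Theorem 9 (Worst Case).** *Under Assumptions 1 and 2,*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\frac{2\kappa}{\sqrt{1+\kappa^2}}.$$
*For every affine $G$, some run attains equality, and all runs converge if and only if $\kappa<1/\sqrt3$.*

*Proof.* It suffices to consider indices $n$ with $\|x_n\|\ge e^{-An}$ for a fixed $A$. Put $\delta^2=n^{-1/12}$. By Theorem 8, all but $O(n^{11/12})$ indices $k<n$ satisfy the hypothesis of Lemma 4 and have $\eta_{k-1},\eta_k\le\delta$.

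For such $k$, both $u_{k-1}^Tu_k$ and $u_{k-1}^TKu_k$ equal $\gamma_k/2+O(\delta)$. Since $|u^TKv|\le\kappa\|u\wedge v\|$, we obtain
$$\gamma_k^2/4\le\kappa^2(1-\gamma_k^2/4)+O(\delta).$$
Hence $r_k\le\gamma_*+o(1)$. For the other indices, Lemma 5(a) gives $r_k\le\exp(n^{1/24})$, so they contribute at most a factor $e^{o(n)}$.

The bound follows from $\|x_n\|\le C\|B_n\|\prod_{k<n}r_k$. Lemma 3 gives the remaining claims, because $\gamma_*<1$ exactly when $\kappa<1/\sqrt3$. ∎

For forward differences with $L_H\nu\sqrt d\le\kappa_0\mu$, these theorems combine with (2) and Lemma 1. From any $H_0\succ0$ and any sufficiently close $x_0$, iteration (1) converges to the single point $x_\nu$, with asymptotic factor at most $2L_H\nu\sqrt d/\mu$. No update needs to be skipped, and the convergence is R-superlinear outside the conjugate regime of Theorem 8.

## 4 Analysis of Almost Every Run

In this section $G(x)=Jx$. Spirals are unstable, but this alone is not enough, since a run might return to them infinitely often. We control such returns with an invariant measure.

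A *state* is a triple $z=(u,v,H)$, where $u,v$ are unit vectors taken up to sign, $H\succ0$, and $HJu=u$. A run produces states $z_k=(u_{k-1},u_k,H_k)$, each of which determines the next. The quantities $p,\gamma,q,\tau$ of Section 2.1 are functions of the state. Put
$$M=I-HJ,\qquad \mathcal K(M,s)=\big|\det[s,Ms,\dots,M^{d-1}s]\big|,\qquad \mathcal K(z)=\mathcal K(M,v),$$
and write $\mathcal K_k=\mathcal K(z_k)$. We use the measures
$$\Omega=du\,dv\,\delta_0(Mu)\,dH,\qquad \Omega^*=\Omega/\mathcal K .$$
Here $du$ and $dv$ are spherical measures, and $\delta_0(\Phi)\,dH$ is the coarea measure on $\{\Phi=0\}$. Thus $\delta_0(Mu)\,dH$ is uniformly comparable to Lebesgue measure on the affine space $\{H=H^T:HJu=u\}$.

### 4.1 Compression to a Subspace

For a subspace $R$, let $J_R$ be the orthogonal compression of $J$ to $R$. Let $\Pi$ be the projection onto $R$ along $(JR)^\perp$. Its norm is bounded uniformly in $R$. Put $H_R=\Pi H\Pi^T$, regarded as an operator on $R$. For $w,w'\in R$ we have $\Pi^TJw=Jw$, so

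$$H_RJ_Rw=\Pi HJw,\qquad (J_Rw)^TH_RJ_Rw'=(Jw)^THJw'. \tag{17}$$

For $2\le j\le d$, take $R=\operatorname{span}(u,v,Mv,\dots,M^{j-2}v)$. Let $\pi_j(z)$ consist of $R$ and the state $(u,v,H_R)$ for $J_R$. We write $\Omega_R,\Omega_R^*$ for the measures associated with $J_R$, and $dR$ for the uniform measure on $j$-dimensional subspaces.

**Lemma 10.** *We have $\mathcal K\ne0$ almost everywhere. For every $L\ge1$ and every measurable $\mathcal E$,*
$$\Omega^*\{z:\ \pi_j(z)\in\mathcal E,\ \|H\|\le e^L,\ \mathcal K(z)\ge e^{-L}\}\le CL^{2d}\int\Omega_R^*(\mathcal E)\,dR .$$

*Proof.* Orthonormalize $u,v,Mv,\dots$ to obtain a frame $w_1,\dots,w_d$. Write $v=\cos\vartheta\,w_1+\sin\vartheta\,w_2$ and $h_1=\sin\vartheta$. Put $h_i=w_{i+1}^TMw_i$ for $2\le i<d$, and $a_i=(Jw_i)^THJw_i$ for $2\le i\le d$.

We reveal the vectors $HJw_i$ one at a time. Given $w_1,\dots,w_i$ and $HJw_1,\dots,HJw_{i-1}$, the vector $HJw_i$ ranges over a translate of $\{Jw_1,\dots,Jw_{i-1}\}^\perp$. Affine coordinates on this space are $a_i$ and the component $-h_iw_{i+1}$ orthogonal to $w_1,\dots,w_i$, because $w^TJw>0$ for $w\ne0$. By compactness, the Jacobians of these linear changes are bounded above and below. Polar coordinates then give

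$$\Omega\asymp\prod_{i=1}^{d-1}h_i^{d-1-i}\;dw\,d\vartheta\,dh_2\cdots dh_{d-1}\,da_2\cdots da_d,$$

where $dw$ is Haar measure on frames. In particular, the frame exists almost everywhere.

The matrix $N=M+vu^T$ maps $u,v,\dots,M^{d-2}v$ to $v,Mv,\dots,M^{d-1}v$, up to multiples of $v$ added to the later vectors. Hence $\mathcal K=|\det N|\prod_ih_i^{d-i}$. Define $\Delta_i=\det[(Jw_l)^TNw_{l'}]_{l,l'\le i}$, so that $\Delta_d=\det J\det N$. Then

$$\Omega^*\asymp\frac{dw\,d\vartheta\,dh\,da}{|\Delta_d|\,h_1\cdots h_{d-1}}. \tag{18}$$

By the symmetry of $H$, the minor $\Delta_i$ depends only on $\vartheta$, on the $w_l$ and $a_l$ with $l\le i$, and on the $h_l$ with $l<i$. It is affine in $a_i$ with slope $-\Delta_{i-1}$, and $\Delta_1=v^TJu$. Thus $\mathcal K\ne0$ almost everywhere.

On the set in the lemma, $1\le e\,\mathcal K^{1/L}$ and all coordinates are at most $Ce^L$. Insert this factor into (18), and integrate over $a_d,h_{d-1},\dots,a_{j+1},h_j$ in that order. Each $h$-integral is at most $CL$, and
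$$\int|\Delta_i|^{1/L-1}\,da_i\le CL\,|\Delta_{i-1}|^{1/L-1}.$$
The remaining density is at most $CL^{2d}/(|\Delta_j|h_1\cdots h_{j-1})$. By (17), the remaining coordinates are those of $\pi_j(z)$. Applying (18) to $J_R$ completes the proof. ∎

### 4.2 An Invariant Measure

Call a nonterminating run *regular* if $\mathcal K_k\ne0$ for all $k\ge1$.

**Lemma 11.** *(a) The pairs $(x_0,H_0)$ for which $z_1$ lies in a given $\Omega$-null set form a Lebesgue-null set.*

*(b) On the set where $\mathcal K(z)\mathcal K(z_+)\ne0$, the BFGS map $z\mapsto z_+$ is injective and preserves $\Omega^*$.*

*(c) Almost every nonterminating run is regular.*

*Proof.* We keep track of the step $s=\lambda v$, $\lambda\in\mathbb R\setminus\{0\}$, and put $\tilde\Omega=du\,ds\,\delta_0(Mu)\,dH$. Let $M'=M_++s_+(Jv)^T/\lambda$. Since $M_+s=0$, the determinant of $M_++s_+c^T$ is proportional to $c^Ts$. In particular, $|\det M'|=r_k|\det N_k|$ at iteration $k$.

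*The change in $\mathcal K$.* Adding a matrix $sc^T$ to $M$ does not change $\mathcal K(M,s)$. By (3), the matrix $M''=M_++s_+v^TJ/(q\lambda)$ differs from $M$ by such a matrix. It also satisfies $M''s=s_+/q$ and $\det M''=\det M'/q$. Therefore

$$\mathcal K(M_+,s_+)=\mathcal K(M'',qM''s)=q^{d-1}|\det M'|\,\mathcal K(M,s). \tag{19}$$

*The change in Lebesgue measure.* For now we let $H\succ0$ be arbitrary. Fix $s$, and let $m=Mv=b+\alpha v$ with $b\perp Jv$. By (3), the map $H\mapsto H_+$ is a translation on each level set of $m$. Hence $dH=\delta_0(M_+v)\,dH_+\,dm$. By (3) and (4),
$$1/q=1-\alpha-b^TB_+b,\qquad s_+=\lambda\,(qb+(q-1)v).$$
For fixed $H_+$, the map $m\mapsto s_+$ is thus injective, with Jacobian $|\lambda|^dq^{d+1}$. Since $ds=|\lambda|^{d-1}d\lambda\,dv$, we obtain

$$dH\,ds=q^{-d-1}\,\tilde\Omega_+\,\frac{d\lambda}{|\lambda|}. \tag{20}$$

This proves (a).

*Restriction to states.* If $\mathcal K\ne0$, then $\ker M$ is a line. Integrating $\delta_0(Mu)$ over lines $u$, in singular-vector coordinates, gives $\delta_0(\det M)$. Hence $\tilde\Omega=\delta_0(\det M)\,dH\,ds$.

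Now fix $(v,H_+,s_+)$ and vary $\lambda$. Put $e=B_+s_+/\lambda$, $e_\perp=e-(v^Te)Jv$, and $Z=B_+M'$. The matrix $Z$ is invertible by (19). We have $Bv=Jv+e$ and $q=1+v^Te$, and reversing the update gives
$$B-J=Z+(Jv+e)e_\perp^T/q .$$
Here $Z^{-1}e=v\perp e_\perp$, and $Z^{-1}Jv$ is independent of $\lambda$ modulo $v$. The determinant lemma and $\det B=q\det B_+$ therefore yield
$$q^2\det M=\det M'\,\big(q+e_\perp^TZ^{-1}Jv\big)=\det M'\,(1-\lambda_0/\lambda),$$
with $\lambda_0$ independent of $\lambda$. So $\det M=0$ determines $\lambda$, which proves injectivity. At this root, $|\lambda\,\partial_\lambda\det M|=|\det M'|/q^2$. With (20), this gives
$$\tilde\Omega_+=q^{d-1}|\det M'|\,\tilde\Omega .$$
By (19), the measure $\tilde\Omega/\mathcal K(M,s)=\Omega^*\otimes d\lambda/|\lambda|$ is preserved. The iteration commutes with scaling of $s$, so (b) follows.

For (c), suppose that $\mathcal K_k\ne0$ and $\tau_k\ne0$. Then $V_k^d\ne0$ by (9), $\det N_k\ne0$ by (13), and $\mathcal K_{k+1}\ne0$ by (19). The set $\{\tau=0\}$ is null, as (22) below shows. The claim follows from Lemma 10, (a), and (b) by induction. ∎

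We will use one family of lines in the state space. Fix $u,v$, put $\zeta=v-pu$, and consider $H+t\zeta\zeta^T$. Since $\zeta^TJu=0$, the constraint $HJu=u$ is preserved. We have $\zeta^TB\zeta=q-p^2$, so the Sherman–Morrison formula gives

$$\frac1{q(t)-p^2}=\frac1{q(0)-p^2}+t. \tag{21}$$

It follows that $\tau/(q-p^2)$ is affine in $t$, with slope $-p(1-p\gamma)$. Moreover, $1-p\gamma\ge\|u\wedge v\|^2$ and $q-p^2\ge\|u\wedge v\|^2/\|H\|$. For almost every $u,v$, each line therefore has a $t_0$ with
$$|\tau|\ge\|H\|^{-1}\|u\wedge v\|^4\,|p|\,|t-t_0|.$$
Integrating along the lines and then over $u,v$ gives, for $L\ge1$,

$$\int_{\|H\|\le e^L}|\tau|^{-1/16}\,d\Omega\le e^{CL}. \tag{22}$$

### 4.3 Escape from Spirals

Limits of BFGS matrices may be singular, so we now treat $q$ as a separate variable. Let $Y_j$ be the manifold of tuples $(R,u,v,q,H)$, where $\dim R=j$, $u,v\in R$ are unit vectors, and $H$ is symmetric on $R$ with $HJ_Ru=u$. Put
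$$m=v-HJ_Rv,\qquad \alpha=m^TJv,\qquad b=m-\alpha v,\qquad s=qb+(q-1)v.$$
Where $s\ne0$, define the smooth map

$$f=\Big(R,\ v,\ \frac{s}{\|s\|},\ \frac{q^2(1-\alpha)-q+(q-1)^2}{\|s\|^2},\ H+bv^T+vb^T+\alpha vv^T\Big).$$

We identify a state for $J_R$, with any choice of signs, with the point having $q=v^TH^{-1}v$. On such points $f$ is the BFGS map, by (3) and (4).

A *spiral point* has $q=1$, $v^TJu=0$, $\gamma=u^TJv>0$, and $H=uu^T+vv^T+E$ with $EJ_RS=0$, where $S=\operatorname{span}(u,v)$. Rotating $u$ and $v$ in $S$ traces out a *spiral circle*. By the calculation in Lemma 3, $f$ rotates this circle.

An *$\varepsilon$-orbit* is a sequence in which each point lies at distance less than $\varepsilon$ from the image under $f$ of the previous point.

**Lemma 12.** *Every spiral circle has a neighborhood $\mathcal U\subset Y_j$ and constants $c,C$ with the following property. Let $\mathcal E_T$ be the set of states that begin an $e^{-T}$-orbit of $T$ steps in $\mathcal U$. Then $\int\Omega_R(\mathcal E_T)\,dR\le Ce^{-cT}$.*

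*Proof.* We first make the derivative of $f$ nearly constant. Let $\xi$ be the class of $m$ in $R/S$, expressed in a local trivialization that depends only on $(R,S)$. Varying $H$ shows that $\xi$ is a submersion, so $\mathcal P=\{\xi=0\}$ is a manifold.

By (17), the points of $\mathcal P$ are those with $H=H_S+E$ and $EJ_RS=0$. On $\mathcal P$, the map $f$ preserves $R,S,E$ and acts on $(u,v,q,H_S)$ as in dimension two. It therefore commutes with rotations of $S$. Choose coordinates $(\vartheta,\omega,\xi)$ near the circle such that these rotations act on $\mathcal P$ by translating $\vartheta$. The derivative of $f|_{\mathcal P}$ is then a constant matrix $A_1$ along the circle.

Write $M=I-HJ_R$. Both $Mv$ and the range of $M_+-M$ lie in $S_+$, and $Mu=0$. Hence $m_+\equiv qM\xi/\|s\|$ modulo $S_+$. Along the circle, the normal derivative is thus the map $A_2$ induced by $M/\gamma$ on $R/S$, which is also constant.

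So $Df$ is block triangular along the circle, with diagonal part $A_0=A_1\oplus A_2$. Rescaling $\xi$ and then shrinking the tube $\mathcal U$ makes $Df$ as close to $A_0$ as we wish throughout $\mathcal U$.

Next we find an expanding direction. For a two-dimensional state, (4) and the Gram matrices of $u,v$ give
$$p_+=\frac{q-1}{r},\qquad \det(H_SJ_S)=\frac{1-p\gamma}{q-p^2}.$$
One step multiplies this determinant by $q$. Linearizing at $p=0$, $q=1$, $r=\gamma$, we obtain
$$\dot p_+=\dot q/\gamma,\qquad \dot q_+=\gamma\dot p-\dot q .$$
The eigenvalues are $(-1\pm\sqrt5)/2$. Let $\mathbf t$ be the tangent vector with $\dot H=vv^T$, $\dot q=-1$, and $R,u,v$ fixed. It is tangent to $\mathcal P$, comes from a curve of two-dimensional states, and has $(\dot p,\dot q)=(0,-1)$. Hence $A_0^i\mathbf t$ grows at least like $\varphi^i$, where $\varphi=(1+\sqrt5)/2$.

Choose $1<\lambda_1<\lambda_2<\varphi$ so that no eigenvalue of $A_0$ has modulus in $[\lambda_1,\lambda_2]$. Split vectors accordingly as $w=w^++w^-$. Choose norms for which
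$$\|A_0w^+\|\ge\lambda_2\|w^+\|,\qquad \|A_0w^-\|\le\lambda_1\|w^-\|,\qquad \|\mathbf t^-\|<\|\mathbf t^+\|.$$
Arrange that $\|Df-A_0\|\le(\lambda_2-\lambda_1)/4$ on $\mathcal U$ in the associated maximum norm.

Take two states of $\mathcal E_T$ on the same line $H+t\zeta\zeta^T$. If $\mathcal U$ is thin, then (21) shows that their difference $w$ is nearly parallel to $\mathbf t$. Thus $\|w^-\|\le\|w^+\|$. Lift $\vartheta$ to $\mathbb R$ and follow the two $e^{-T}$-orbits. If initially $\|w^+\|\ge Ce^{-T}$, then this cone condition persists, and $\|w^+\|$ grows by at least $(\lambda_1+\lambda_2)/2$ per step.

On the other hand, $w^+$ is bounded on $\mathcal U$, because the $\vartheta$-direction has eigenvalue $1$. Each line therefore meets $\mathcal E_T$ in a set of diameter at most $Ce^{-cT}$. Fubini's theorem completes the proof. ∎

### 4.4 Convergence Results

To use Lemma 10, we need a lower bound on $\mathcal K$ along slow runs.

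**Lemma 13.** *For almost every regular run and every $A$, the following holds for all large $n$. If $\|x_n\|\ge e^{-An}$, then $\mathcal K_k\ge\exp(-n^{2d+5})$ for $1\le k\le n-3d-1$.*

*Proof.* By (22), the set
$$\{\|H\|\le e^k,\ |\tau|<(e^{-k^2}\mathcal K)^{16}\}$$
has $\Omega^*$-measure at most $e^{Ck-k^2}$. Lemma 11, Lemma 5(a), and the Borel–Cantelli lemma show that almost every regular run has $|\tau_k|\ge(e^{-k^2}\mathcal K_k)^{16}$ for all large $k$.

Let $\Lambda_k=\sum_{i\le k}\log(1/|\chi_i|)$. By (13) with $j=d$, we have $|\det N_k|\ge e^{-\Lambda_k-Ck}$. By (19), $\mathcal K_{k+1}=\beta_k^{1-d}|\det N_k|\,\mathcal K_k$. Since $\beta_k,\rho_k\le e^{Ck}$, these facts give
$$\log(1/\mathcal K_k)\le k\Lambda_{k-1}+Ck^2,\qquad \Lambda_k\le17k\Lambda_{k-1}+Ck^2 .$$
Apply Lemmas 5 and 7 with $L=n^2$ and $I=[3d+1,n-3d-1]$. Fewer than $2d$ indices of $I$ have $\log(1/|\chi_k|)\ge n^2$. We use the recursion at those indices and the bound $n^2$ at the others. This gives $\Lambda_k\le Cn^{2d+3}$, and the claim follows. ∎

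**Theorem 14 (Almost Every Run).** *Let $J$ be any real $d\times d$ matrix with $J+J^T\succ0$, and let $G(x)=J(x-x_*)$. For Lebesgue-almost every $x_0\in\mathbb R^d$ and symmetric $H_0\succ0$, iteration (1) satisfies*
$$\|x_k-x_*\|^{1/k}\to0 .$$

*Proof.* Put $\epsilon=1/(100d)$. For each $n$, define
$$\theta=n^{\epsilon/2},\qquad L_j=n^{(2j-1)\epsilon},\qquad T_j=\lceil n^{2j\epsilon}\rceil .$$

*Step 1: The exceptional set.* Choose countably many neighborhoods $\mathcal U$ from Lemma 12 such that every spiral circle lies in one of them. For each $\mathcal U\subset Y_j$, let $\mathcal F_n$ be the set of states satisfying
$$\|H\|\le e^\theta,\qquad \mathcal K(z)\ge\exp(-n^{2d+5}),\qquad \mathcal K(\pi_jz)\ge e^{-2L_j},\qquad \pi_jz\in\mathcal E_{T_j}.$$
Lemmas 10 and 12 give $\Omega^*(\mathcal F_n)\le Cn^Ce^{2L_j-cT_j}$, so $\sum_nn\,\Omega^*(\mathcal F_n)<\infty$. By Lemma 11 and the Borel–Cantelli lemma, almost every regular run has the following property:

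(∗) For each $\mathcal U$, only finitely many $n$ admit a $k\le n$ with $z_k\in\mathcal F_n$.

Take a regular run that satisfies (∗) and Lemma 13. Suppose that $\|x_n\|\ge e^{-An}$ for infinitely many $n$. We consider only large $n$ of this kind, and we will contradict (∗).

*Step 2: A long approximate spiral.* Divide $[n/3,2n/3]$ into blocks of length about $5T_d$. By Theorem 8 and Lemma 5(b), some block $I$ satisfies
$$\sum_{k\in I}(1-|\chi_k|)\le\delta^2:=CT_dn^{-1/6},\qquad \sum_{k\in I}|\log r_k|\le CT_d .$$
Note that $T_d\sqrt\delta\to0$. We discard a bounded number of indices at each end of $I$.

Lemma 4 gives
$$\gamma_{k+1}=\operatorname{sgn}(\chi_k)\gamma_k+O(\sqrt\delta),\qquad r_k=|\gamma_k|+O(\delta).$$
So $r_k$ varies by $o(1)$ on $I$, and hence $c\le r_k\le C$ there. It follows that $\chi_k$ has the sign of $\gamma_k$, and then that $\gamma_k\ge c$. Since $p_k=O(\delta)$, we also have $V_k^2\ge c$.

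Put $E_k=H_k-u_{k-1}u_{k-1}^T-u_ku_k^T$. By (3) and (8), the calculation in Lemma 3 holds up to errors $O(\sqrt\delta)$. Thus

$$E_kJu_{k-1},\qquad E_kJu_k,\qquad E_{k+1}-E_k\qquad\text{are }O(\sqrt\delta). \tag{23}$$

The plane $\operatorname{span}(u_{k-1},u_k)$ also moves by $O(\sqrt\delta)$ per step.

*Step 3: The effective dimension.* We find $j\ge2$ and $k_0\in I$ such that

$$V_k^j\ge e^{-L_j},\qquad V_k^{j+1}\le e^{-L_{j+1}/2}\qquad(k_0-1\le k\le k_0+T_j). \tag{24}$$

Start with $j=d$ and $k_0=\min I+1$, so that the second inequality holds. If the first fails at an index $k$, replace $(j,k_0)$ by $(j-1,k+1)$. The second inequality then holds again, by (10) and $\theta T_{j-1}=o(L_j)$. The process stays in $I$, and it stops with $j\ge2$ because $V_k^2\ge c$.

Let $R=\operatorname{span}(u_{k_0-1},\dots,u_{k_0+j-2})$. By (9), this is the subspace in $\pi_j(z_{k_0})$. By (14) and (24), the vectors $u_{k_0-1},\dots,u_{k_0+T_j+j-1}$ lie within $e^{-L_{j+1}/3}$ of $R$. Call a quantity *negligible* if it is at most $e^{C(\theta+L_j)-L_{j+1}/3}$. Such quantities are $o(e^{-T_j})$.

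Write $H=H_{k_0}$ and $v=u_{k_0}$. By (9) and (24), $HJ$ maps unit vectors of $R$ to within a negligible distance of $R$. Together with (17), this has two consequences.

- Compression changes $v,Mv,\dots,M^{j-1}v$ negligibly. By (9) and (24), $\mathcal K(\pi_jz_{k_0})\ge e^{-2L_j}$.
- If $H_RJ_Rw=v$, then $Jw-B_{k_0}v$ is negligible. Hence $v^TH_R^{-1}v-q_{k_0}$ is negligible.

*Step 4: The compressed matrix is bounded.* Since $\operatorname{tr}(H_RJ_R)=\operatorname{tr}H_R$, the operator $H_RJ_R$ has an eigenvalue $\lambda$ with $|\lambda|\ge\|H_R\|/d$. Let $l$ be a corresponding complex left eigenvector of unit norm, and put $a_k=|l^T\Pi u_k|$.

By (3) and Lemma 4, the vector $HJu_k$ is a combination of $u_{k_0},\dots,u_{k+1}$ with uniformly bounded coefficients. So, up to a negligible term,

$$|\lambda|\,a_k\le C\sum_{i=k_0}^{k+1}a_i . \tag{25}$$

Let $k^*$ maximize $2^{-k}a_k$ over $[k_0,k_0+T_j]$. By (24), one of the first $j$ numbers $a_k$ is at least $ce^{-L_j}$. All $a_k$ are bounded and $L_j=o(T_j)$. Thus $k^*$ is not the right endpoint, and $a_{k^*}\ge ce^{-L_j}$. At $k=k^*$, the sum in (25) is at most $4a_{k^*}$. Therefore $\|H_R\|\le C$.

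*Step 5: The contradiction.* Consider the tuples
$$(R,\ \Pi u_{k-1},\ \Pi u_k,\ q_k,\ \Pi H_k\Pi^T),\qquad k_0\le k\le k_0+T_j .$$
By (17) and Step 3, negligible corrections place them on $Y_j$ and make them an $e^{-T_j}$-orbit that starts at $\pi_j(z_{k_0})$.

Pass to a subsequence of $n$ along which $j$ is constant and these starting points converge. This is possible by Step 4. By Lemma 4 and (23), the limit is a spiral point. By (23) and $T_j\sqrt\delta\to0$, the entire orbit stays within $o(1)$ of the corresponding circle. It therefore lies in one fixed $\mathcal U$ for all large $n$ in the subsequence.

With Step 3 and Lemma 13, this gives $z_{k_0}\in\mathcal F_n$ for infinitely many $n$, contradicting (∗). ∎

By the invariance of (1) under linear substitutions and Fubini's theorem, Theorem 14 also holds with $H_0=I$ fixed, for almost every pair $(J,x_0)$ with $J+J^T\succ0$.

## 5 Final Remarks

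For unit-step BFGS on linear systems with positive-definite symmetric part, symmetry is needed for superlinear convergence of every run, but not of almost every run. When $\kappa>1/\sqrt3$, the same system has runs that diverge geometrically, although almost all runs converge superlinearly.

Three questions remain open.

- We have not extended Theorem 14 to nonlinear maps, for which the measure $\Omega^*$ is no longer exactly invariant. For a general $\nabla^{\rm FD}F$, our guarantees are Theorems 8 and 9.
- We have not shown Q-superlinear convergence or identified the typical order.
- Our analysis uses full memory and unit steps, so it does not cover the safeguarded limited-memory method of [2].

The limit of the finite-difference iteration is $x_\nu$, so these results concern its speed and leave the finite-difference bias unchanged.

## References

1. A. S. Berahas, R. H. Byrd, J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM J. Optim.* 29 (2019).
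2. R. Bollapragada, S. M. Wild. Adaptive sampling quasi-Newton methods for zeroth-order stochastic optimization. arXiv:2109.12213 (2021).
3. R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29 (1975).
4. C. G. Broyden, J. E. Dennis, J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12 (1973).
5. R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26 (1989).
6. J. E. Dennis, H. F. Walker. Inaccuracy in quasi-Newton methods: local improvement theorems. *Math. Programming Study* 22 (1984).
7. I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.* 43 (2002).
8. D. M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.* 16 (1979).
9. Q. Jin, A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Math. Program.* 200 (2023).
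10. B. Liu, C. Li, Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596 (2026).
11. D. P. O'Leary. Why Broyden's nonsymmetric method terminates on linear equations. *SIAM J. Optim.* 5 (1995).
12. A. Rodomanov, Yu. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* 188 (2021).
13. Y. Xie, R. H. Byrd, J. Nocedal. Analysis of the BFGS method with errors. *SIAM J. Optim.* 30 (2020).
14. J. Xu, J. Hu. A counterexample to a three-step convergence bound for BFGS with exact line search. arXiv:2611.02719 (2026).

## A Supplementary Proofs

### A.1 Local Convergence (Lemma 1)

Work in a ball about $0$ on which $\|G'-I\|\le2\kappa_0$. Let $\psi(B)=\operatorname{tr}B-\log\det B-d\ge0$, as in [5]. Put
$$\hat s=\frac{s_k}{\|s_k\|},\qquad c_k=\hat s^TB_k\hat s,\qquad \omega_k=\frac{\|B_k\hat s\|^2}{c_k}-1-\log c_k\ge0 .$$
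While the iterates remain in the ball, the trace and determinant formulas give
$$\psi(B_{k+1})\le\psi(B_k)-\omega_k+C\kappa_0 ,$$
with $C$ absolute.

We have $\|g_{k+1}\|/\|g_k\|=\|y_k-B_ks_k\|/\|B_ks_k\|$. This ratio is at most $1/4$ if $\omega_k$ and $\kappa_0$ are below a small absolute constant. It is always at most $1+2/c_k\le1+2e^{1+\omega_k}$. Hence it is at most $e^{C\omega_k}/4$.

For small $\kappa_0$, summing the inequality for $\psi$ gives $\|g_k\|\le C(H_0)\,2^{-k}\|g_0\|$. Since $\|H_k\|\le e^{1+\psi(B_k)}$, it also gives $\|s_k\|\le C(H_0)(3/4)^k\|g_0\|$. By induction, a run that starts close enough to $0$ stays in the ball and converges R-linearly. ∎

### A.2 Growth Estimates (Lemma 5)

Let $t_k=\|g_k\|^2/(s_k^TB_ks_k)$. From $\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-t_k+\|\bar y_k\|^2$ we obtain
$$\|B_n\|+\sum_{k\le n}t_k\le Cn.$$
The Cauchy–Schwarz inequality gives $q_k\le C\|g_k\|/\sigma_k=C\sqrt{q_kt_k}$. Hence
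$$q_k\le Ct_k,\qquad q_{k+1}r_k\le C\|g_{k+1}\|/\sigma_k\le C(1+t_k). \tag{26}$$
Also $\sum_{k\le n}\log q_k=\log(\det B_0/\det B_{n+1})\ge-Cn$. Thus $\sum_{k\le n}|\log q_k|\le Cn$ and $\sum_{k<n}\max(0,\log r_k)\le Cn$. If $\|x_n\|\ge e^{-An}$, then $\sigma_n\ge ce^{-An}/n$. This proves (b).

For (a), fix $n$ and $h\ge\log n$, and put $\Psi(H)=\log\det(I+e^{-6h}H)$. We use two bounds on the increments of $\Psi$ for $k<n$.

First, suppose that $q_k,q_{k+1}\ge e^{-h}$. Then (3), (4), and (26) give $\|H_{k+1}-H_k\|\le Ce^{5h}$. By concavity, $\Psi$ increases by at most $C/n$.

Second, let $Q$ be the orthogonal projector onto $s_k^\perp$. With the bounded matrix $P$ from Lemma 2, we have $H_{k+1}=P(QH_kQ)P^T+u_ku_k^T$. Therefore, at every step,
$$
\begin{aligned}
\Psi(H_{k+1})&\le C+\Psi(QH_kQ)\\
&=C+\Psi(H_k)+\log\big(\hat s^T(I+e^{-6h}H_k)^{-1}\hat s\big)\\
&\le C+\Psi(H_k)+\min(0,\,6h+\log q_k).
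\end{aligned}
$$

Let $\mathcal N(h)$ count the indices $k\le n$ with $q_k<e^{-h}$. We need the second bound on at most $2\mathcal N(h)$ steps. Summing the increments and using $\Psi\ge0$, we obtain
$$\Psi(H_n)\le C(1+\mathcal N(h)),\qquad \mathcal N(7h)\le1+C(1+\mathcal N(h))/h .$$
Start with $h=n^{\epsilon/2}$ and $\mathcal N(h)\le n+1$. A bounded number of applications of the second inequality produces $h=O(n^{\epsilon/2})$ with $\mathcal N(h)\le2$. The first inequality then gives $\|H_n\|\le Ce^{6h}$, which proves (a). ∎

### A.3 Linear Systems as Forward-Difference Gradients

Let $\omega$ be a smooth function that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. Define
$$F(x)=\tfrac12\|x\|^2-\tfrac\nu2\sum_jx_j+\nu\sum_j\omega\Big(\frac{x-\nu e_j}{\nu}\Big)\,e_j^TK(x-\nu e_j).$$
The bumps have disjoint supports, so $\nabla^2F=I+O(\|K\|)$. Thus $F$ is strongly convex when $K$ is small.

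For $\|x\|\le\nu/4$, no bump is active at $x$, and only the $j$th is active at $x+\nu e_j$. Hence $\nabla^{\rm FD}F(x)=(I+K)x$ on this ball. Both the spirals of Lemma 3 and the superlinear runs of Theorem 14 therefore occur, after scaling, for finite-difference BFGS on a smooth, strongly convex function.
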